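# A short proof of strong convergence for products of resolvents and multivalued strictly pseudononspreading mappings in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abass, Cholamjiak, Izuchukwu, Jolaoso and Narain studied a Halpern proximal scheme in a Hadamard space, for finitely many proper convex lower semicontinuous functions and finitely many strictly pseudononspreading multivalued mappings satisfying the gate condition. Their theorem says that, if a common solution exists, a sequence generated by the scheme converges to the solution nearest to the anchor. We give a short proof under their step-size conditions, with the proximal parameters bounded away from zero. The iterates are compared with a sequence of approximate solutions asymptotically nearest to the anchor, and this shows directly that they form a Cauchy sequence. The proof needs no Δ-convergence, demiclosedness principle, quasilinearization, convexity of the solution set or subsequence lemma.

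*2020 Mathematics Subject Classification.* 47H09, 47J25.

*Key words and phrases.* Halpern iteration, resolvent, gate condition, Hadamard space, approximate solution.

## 1. Introduction

For a metric space $(X,d)$, write $CB(X)$ for the collection of its nonempty closed bounded subsets, with the Hausdorff distance
$$\mathcal H(A,B)=\max\Big\{\sup_{x\in A}\operatorname{dist}(x,B),\ \sup_{y\in B}\operatorname{dist}(y,A)\Big\}.$$
The fixed point set of $G:X\to CB(X)$ is $F(G)=\{p:p\in Gp\}$. A point $v\in A$ is the *gate* of $x\in X$ in $A$ if
$$d(x,z)=d(x,v)+d(v,z)\quad\text{for all }z\in A.$$
A point $x$ is a *key* of $G$ if every $p\in F(G)$ is the gate of $x$ in $Gp$. The *gate condition* asks that a key exist.

**Definition 1.1.** Let $0\le\rho<1$. A mapping $G:X\to CB(X)$ is *$\rho$-strictly pseudononspreading* if, for all $x,y\in X$,
$$
\begin{aligned}
(2-\rho)\mathcal H^2(Gx,Gy)\le{}&\rho\, d^2(x,y)+(1-\rho)\big[\operatorname{dist}^2(y,Gx)+\operatorname{dist}^2(x,Gy)\big]\\
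&+\rho\big[\operatorname{dist}^2(x,Gx)+\operatorname{dist}^2(y,Gy)\big].
\end{aligned}\tag{1.1}
$$

In 2012, Samanmit and Panyanak [19] introduced the gate condition in $\mathbb R$-trees. In 2015, Phuengrattana [17] used it there to approximate common fixed points of two mappings satisfying (1.1), under additional assumptions of Lipschitz and compactness type.

Now let $X$ be a Hadamard space and let $f:X\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. For $\mu>0$, the *resolvent* $J^f_\mu x$ is the unique minimizer of $2\mu f+d^2(x,\cdot)$; see Jost [10]. In 2013, Bačák [3] proved Δ-convergence of the associated proximal point algorithm, when $f$ has a minimizer and the parameters have infinite sum. A standard way to obtain strong convergence is to add an anchor, following Halpern [9].

In 2022, Abass, Cholamjiak, Izuchukwu, Jolaoso and Narain [1] combined these methods. Given functions $f_1,\dots,f_m$, mappings $G_1,\dots,G_k$ with keys $a_1,\dots,a_k$, and points $u,x_1\in X$, their scheme is
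$$
\begin{cases}
w_n=\gamma_nu\oplus(1-\gamma_n)x_n,\\
y_n^{(0)}=J^{f_1}_{\lambda_n}\circ\cdots\circ J^{f_m}_{\lambda_n}w_n,\\
y_n^{(i)}=(1-\beta_n^{(i)})y_n^{(i-1)}\oplus\beta_n^{(i)}v_n^{(i)},\qquad i=1,\dots,k,\\
x_{n+1}=y_n^{(k)},
\end{cases}\tag{1.2}
$$
where $v_n^{(i)}$ is the gate of $a_i$ in $G_iy_n^{(i-1)}$. Their main result [1, Theorem 3.2], which is Theorem 3.2 below, gives conditions under which $\{x_n\}$ converges to the point nearest to $u$ in
$$\Omega=\bigcap_{i=1}^kF(G_i)\ \cap\ \bigcap_{j=1}^m\operatorname{argmin}f_j.\tag{1.3}$$

Two points are implicit in that statement. First, it concerns a sequence generated by (1.2), so the gates $v_n^{(i)}$ are taken to exist. We assume no gates beyond these and the ones supplied by the keys. Second, it says "for $\lambda>0$" although the scheme contains $\lambda_n$. We read this as $\lambda_n\ge\lambda>0$, which includes $\lambda_n\equiv\lambda$. With only $\lambda_n>0$ the conclusion is false (Section 4.2).

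The argument in [1] proves boundedness, splits into two cases by Maingé's lemma [15], extracts a Δ-convergent subsequence, and concludes with quasilinearization and Xu's lemma [20]. It needs demiclosedness with respect to Δ-convergence, although the lemma invoked for this, [1, Lemma 2.9], is stated for strong convergence.

The shortest general argument of this type known to us is that of Khatibzadeh and Mohebbi [11, Theorem 2.3]; see [2] for earlier work in Banach spaces. It treats strongly quasi-nonexpansive sequences of single-valued mappings and takes Δ-demiclosedness as a hypothesis. Its proof uses projection onto a closed convex set, Δ-compactness, and a subsequence lemma of Saejung and Yotkaew [18]. To apply it to (1.2), one would need gates at every point of the domain. One would also have to verify both hypotheses for the composed mappings and identify their fixed points.

Our proof compares $x_n$ with a sequence $\{q_l\}$ of approximate solutions whose distance from $u$ is asymptotically least. It simplifies the arguments above in three ways.

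- The lower bound on $d(u,w_n)$, which is what Δ-compactness and demiclosedness serve to provide, follows from the choice of $\{q_l\}$.
- One recursive inequality holds for all large $n$. We extract no subsequence and need no preliminary proof of boundedness or asymptotic regularity.
- Existence and uniqueness of the nearest solution come out of the proof. We need neither convexity of $\Omega$ nor a description of the fixed points of a product of resolvents.

Several ingredients have precedents. Replacing weak compactness by approximate projections and approximate fixed points comes from proof mining. See Kohlenbach [12], Ferreira, Leuştean and Pinto [8], and especially Dinis and Pinto [6], who treat two nonexpansive mappings in CAT(0) spaces by quantitative estimates. Fejér monotonicity relative to approximate solutions appears in [13]. The function $\limsup_l d(\cdot,q_l)$ goes back to Edelstein [7], and its decrease for approximate fixed point sequences is the basis of condition (L) in [14]. Our expansion of the Halpern step is that of [11, (2.4)]. Descent measured by constraint violation is used in $\mathbb R^n$, together with compactness, in [4].

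## 2. Preliminaries

A *Hadamard space* is a complete CAT(0) space. Any two of its points $x,y$ are joined by a unique geodesic. For $t\in[0,1]$, the point of this geodesic at distance $t\,d(x,y)$ from $x$ is written $(1-t)x\oplus ty$. We use the CAT(0) condition in its standard form (see [5, Lemma 2.5]):
$$d^2\big((1-t)x\oplus ty,z\big)\le(1-t)d^2(x,z)+t\,d^2(y,z)-t(1-t)d^2(x,y).\tag{2.1}$$

From now on $X$ is a Hadamard space. We need two consequences of (2.1). The first is the usual resolvent inequality. The second is a version of Markin's inequality for gated sets [16], in which only one point is required to have gates.

**Lemma 2.1.** *Let $f:X\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, and let $z=J_\mu^fx$. Then, for all $y\in X$,*
$$d^2(z,y)+d^2(x,z)+2\mu f(z)\le d^2(x,y)+2\mu f(y).$$

*Proof.* Put $g=2\mu f+d^2(x,\cdot)$. For $0<t<1$, minimality of $z$, convexity of $f$ and (2.1) give
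$$g(z)\le g\big((1-t)z\oplus ty\big)\le(1-t)g(z)+t\,g(y)-t(1-t)d^2(z,y).$$
Hence $g(z)+(1-t)d^2(z,y)\le g(y)$. Let $t\to0$. □

**Lemma 2.2.** *If $v$ and $w$ are the gates of a point $x$ in $A\in CB(X)$ and $B\in CB(X)$ respectively, then $d(v,w)\le\mathcal H(A,B)$.*

*Proof.* By symmetry, assume $d(x,v)\le d(x,w)$. Let $z\in B$. Since $w$ is the gate, $w=(1-t)x\oplus tz$ for some $t\in[0,1]$. Then $d^2(x,v)\le d^2(x,w)\le t\,d^2(x,z)$, so (2.1) gives
$$d^2(w,v)\le t\,d^2(z,v)+(1-t)\big[d^2(x,v)-t\,d^2(x,z)\big]\le d^2(z,v).$$
Thus $d(v,w)\le\operatorname{dist}(v,B)\le\mathcal H(A,B)$. □

## 3. Main results

Throughout this section we make the following assumption.

**(A)** The functions $f_1,\dots,f_m:X\to(-\infty,\infty]$ are proper, convex and lower semicontinuous. For $i=1,\dots,k$, the mapping $G_i:X\to CB(X)$ is $\rho_i$-strictly pseudononspreading and has a key $a_i$. The set $\Omega$ in (1.3) is nonempty.

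Subtracting constants changes neither $\Omega$ nor the resolvents, so we may assume $\min f_j=0$ for every $j$.

Call $(y,v)$ an *$i$-pair* if $v$ is the gate of $a_i$ in $G_iy$. For $\delta>0$, let $\Omega_\delta$ be the set of points $q$ such that the closed ball of radius $\delta$ about $q$ contains

- for each $j$, a point at which $f_j\le\delta$, and
- for each $i$, both members of some $i$-pair.

These sets of approximate solutions shrink as $\delta$ decreases. They all contain $\Omega$, because the gate condition says that $(p,p)$ is an $i$-pair whenever $p\in F(G_i)$.

**Lemma 3.1.** *Assume (A). Let $\{q_l\}$ be a bounded sequence with $q_l\in\Omega_{1/l}$, and put*
$$\varphi(x)=\limsup_{l\to\infty}d^2(x,q_l).$$
*The following hold for $x,y\in X$, $t\in[0,1]$ and $\mu>0$.*

1. $\varphi\big((1-t)x\oplus ty\big)\le(1-t)\varphi(x)+t\varphi(y)-t(1-t)d^2(x,y)$.
2. *If $z=J_\mu^{f_j}x$, then* $\varphi(z)\le\varphi(x)-d^2(x,z)-2\mu f_j(z)$.
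3. *If $(y,v)$ is an $i$-pair, then* $\varphi\big((1-t)y\oplus tv\big)\le\varphi(y)-t(1-\rho_i-t)\,d^2(y,v)$.
4. *If $q_l\to p$, then $p\in\Omega$.*

*Proof.* Since $\{q_l\}$ is bounded, $\varphi$ is finite, and it does not change if each $q_l$ is moved by at most $1/l$. Fix $i$ and $j$, and write $G=G_i$, $\rho=\rho_i$. Within distance $1/l$ of $q_l$, choose a point $s_l$ with $f_j(s_l)\le1/l$ and an $i$-pair $(y_l,v_l)$.

(1) Put $z=q_l$ in (2.1) and take upper limits.

(2) Put $y=s_l$ in Lemma 2.1 and take upper limits.

(3) Since $v\in Gy$ and $v_l\in Gy_l$, Lemma 2.2 and (1.1) give
$$(2-\rho)d^2(v,v_l)\le\rho\,d^2(y,y_l)+(1-\rho)\big[d^2(v,y_l)+d^2(y,v_l)\big]+\rho\big[d^2(y,v)+d^2(y_l,v_l)\big].$$
Taking upper limits yields $(2-\rho)\varphi(v)\le\varphi(y)+(1-\rho)\varphi(v)+\rho\,d^2(y,v)$, that is,
$$\varphi(v)\le\varphi(y)+\rho\,d^2(y,v).$$
Insert this into (1), applied to $y$ and $v$.

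(4) The points $s_l,y_l,v_l$ all tend to $p$. Lower semicontinuity gives $f_j(p)=0$. Put $h=\operatorname{dist}(p,Gp)$ and apply (1.1) to $y_l$ and $p$. Because $v_l\in Gy_l$, the left side is at least $(2-\rho)\operatorname{dist}^2(v_l,Gp)$, and the right side tends to $(1-\rho)h^2+\rho h^2$. So $(2-\rho)h^2\le h^2$, which forces $h=0$. As $Gp$ is closed, $p\in Gp$. □

We can now prove [1, Theorem 3.2]. The functions there are real-valued, while (A) also allows the value $+\infty$.

**Theorem 3.2.** *Let $X$ be a Hadamard space and assume (A). Let $u,x_1\in X$, and let $\{x_n\}$ be generated by (1.2), where $\lambda_n\ge\lambda>0$ and*

1. $0<a\le\beta_n^{(i)}\le b<1-\rho_i$ *for all $n$ and $i$;*
2. $\gamma_n\in[0,1]$, $\gamma_n\to0$ *and* $\sum_n\gamma_n=\infty$.

*Then $\Omega$ has a unique point $P_\Omega u$ nearest to $u$, and $\{x_n\}$ converges strongly to $P_\Omega u$.*

*Proof.* Put
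$$r=\lim_{\delta\downarrow0}\operatorname{dist}(u,\Omega_\delta)\le\operatorname{dist}(u,\Omega),$$
where the limit exists by monotonicity. Choose any points $q_l\in\Omega_{1/l}$ with $d(u,q_l)\to r$. They form a bounded sequence, and the function $\varphi$ of Lemma 3.1 satisfies $\varphi(u)=r^2$.

**Step 1.** *The numbers $e_n=\varphi(w_n)-\varphi(x_{n+1})$ are nonnegative, and for each $\delta>0$ there is $\eta>0$, independent of $n$, such that*
$$e_n\le\eta\ \Longrightarrow\ w_n\in\Omega_\delta.\tag{3.1}$$

Let $c=a\min_i(1-\rho_i-b)\in(0,1)$. The scheme passes from $w_n$ to $x_{n+1}$ in $m+k$ moves. By Lemma 3.1(2) and (3),

- a move from $x$ to $z=J^{f_j}_{\lambda_n}x$ lowers $\varphi$ by at least $d^2(x,z)+2\lambda f_j(z)$;
- the move from $y_n^{(i-1)}$ towards $v_n^{(i)}$ lowers $\varphi$ by at least $c\,d^2(y_n^{(i-1)},v_n^{(i)})$.

These amounts are nonnegative, so each is at most the total decrease $e_n$. By the triangle inequality, all the intermediate points and all the gates $v_n^{(i)}$ lie within $(m+k)\sqrt{e_n/c}$ of $w_n$. Also $f_j\le e_n/(2\lambda)$ at the output of $J^{f_j}_{\lambda_n}$. Hence (3.1) holds with $\eta=\min\{c\delta^2/(m+k)^2,\ 2\lambda\delta\}$.

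**Step 2.** *We have $\varphi(x_n)\to0$.*

Since $d^2(u,w_n)\le(1-\gamma_n)d^2(u,x_n)$, Lemma 3.1(1) gives
$$\varphi(x_{n+1})=\varphi(w_n)-e_n\le(1-\gamma_n)\varphi(x_n)+\Big[\gamma_n\big(r^2-d^2(u,w_n)\big)-e_n\Big].\tag{3.2}$$
Let $\varepsilon>0$. Choose $\delta$ with $\operatorname{dist}^2(u,\Omega_\delta)\ge r^2-\varepsilon$, then $\eta$ as in (3.1), and then $N$ with $\gamma_nr^2\le\eta$ for all $n\ge N$.

For $n\ge N$, the bracket in (3.2) is at most $\gamma_n\varepsilon$. Indeed, if $e_n>\eta$ it is negative, and if $e_n\le\eta$ then $w_n\in\Omega_\delta$, so $r^2-d^2(u,w_n)\le\varepsilon$. Therefore
$$\varphi(x_{n+1})-\varepsilon\le(1-\gamma_n)\big(\varphi(x_n)-\varepsilon\big)\qquad(n\ge N).$$
Since $\sum\gamma_n=\infty$, we have $\prod_{n\ge N}(1-\gamma_n)=0$. Iterating the inequality gives $\limsup_n\varphi(x_n)\le\varepsilon$, and $\varepsilon$ was arbitrary.

**Step 3.** *The sequence converges to the unique nearest solution.*

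The triangle inequality through $q_l$ gives
$$d(x_n,x_{n'})\le\sqrt{\varphi(x_n)}+\sqrt{\varphi(x_{n'})}.$$
So $\{x_n\}$ is Cauchy and has a limit $p$. Likewise $\sqrt{\varphi(p)}\le d(p,x_n)+\sqrt{\varphi(x_n)}\to0$, which means that $q_l\to p$. By Lemma 3.1(4), $p\in\Omega$. Since $d(u,p)=r\le\operatorname{dist}(u,\Omega)$, the point $p$ is nearest to $u$ in $\Omega$.

Finally, if $p'\in\Omega$ also has $d(u,p')=r$, then the constant sequence $q_l=p'$ is an admissible choice at the start of the proof. We have shown that every admissible sequence converges to $\lim x_n$. Hence $p'=p$. □

For single-valued mappings the assumptions on gates hold automatically.

**Corollary 3.3.** *Let $T_1,\dots,T_k:X\to X$ be such that $G_ix=\{T_ix\}$ is $\rho_i$-strictly pseudononspreading. Let $f_1,\dots,f_m$ be proper, convex and lower semicontinuous, and suppose $\Omega\ne\emptyset$. With parameters as in Theorem 3.2 and $v_n^{(i)}=T_iy_n^{(i-1)}$, the sequence (1.2) converges strongly to $P_\Omega u$ for all $u,x_1\in X$.*

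*Proof.* The element of a singleton is the gate of every point in that singleton. So every point is a key, and Theorem 3.2 applies. □

## 4. Application and example

### 4.1. Convex feasibility problem

The indicator function of a nonempty closed convex set $D$ equals $0$ on $D$ and $+\infty$ elsewhere. It is proper, convex and lower semicontinuous, and each of its resolvents is the metric projection $P_D$. Taking the $f_j$ to be indicator functions in Theorem 3.2 gives the following result; compare [1, Section 4.1].

**Theorem 4.1.** *Let $D_1,\dots,D_m$ be closed convex subsets of a Hadamard space. Let $G_i$ and $a_i$ be as in (A), and suppose that $\Omega=\bigcap_iF(G_i)\cap\bigcap_jD_j$ is nonempty. Let $\{x_n\}$ be generated by (1.2) with*
$$y_n^{(0)}=P_{D_1}\circ\cdots\circ P_{D_m}w_n,$$
*under conditions (1) and (2) of Theorem 3.2. Then $x_n\to P_\Omega u$.*

### 4.2. An example on the proximal parameters

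The hypothesis $\lambda_n\ge\lambda>0$ cannot be replaced by $\lambda_n>0$. Take $X=\mathbb R$, $m=k=1$, and
$$f_1(x)=\tfrac12x^2,\qquad G_1x=\{\max(x,0)\}.$$
Then $G_1$ satisfies (1.1) with $\rho=0$, the point $-1$ is a key, and $\Omega=\{0\}$. Let $u=1$, $x_1=\frac12$, $\beta_n^{(1)}=\frac12$ and $\lambda_n=\gamma_n=\frac1{n+1}$. All iterates are positive, so (1.2) becomes
$$x_{n+1}=\frac{\gamma_n+(1-\gamma_n)x_n}{1+\gamma_n}.$$
Thus $x_n=\frac12$ for every $n$, whereas $P_\Omega u=0$.

### 4.3. Conclusion

Under the hypotheses of Theorem 3.2, no resolvent move or gate move increases $\varphi$. At each late iteration, either the total decrease absorbs the effect of the anchor, or $w_n$ is an approximate solution and so cannot be much closer to $u$ than $r$. This alternative makes the iterates Cauchy, and the only properties of the space it requires are the CAT(0) inequality and, to obtain the limit, completeness.
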